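# Boltzmann Machines with Conditional Queries: Learnability and Hardness on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical models with hidden variables appear hard to learn from samples even on chains. Chains do become learnable when the learner may request conditional samples. This work determines, up to polylogarithmic factors in the exponent, how far that phenomenon extends. We prove that every Boltzmann machine on a known graph with $n$ vertices and treewidth $k$ can be learned to total variation $\varepsilon$ from conditional samples in time $2^{O(k)}\mathrm{poly}(n/\varepsilon)$, with no assumption on its weights. Earlier methods give $n^{O(k)}$. Conversely, assuming pseudorandom functions of nearly linear size and nearly exponential security, learning takes time $2^{k/\mathrm{polylog}\,k}$ on *every* graph of treewidth $k$. Arguments based on grid minors cannot pass the exponent $\sqrt k$. Together, the two results place the boundary of polynomial-time learning at treewidth $\log n$, up to a power of $\log\log n$.

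## 1 Introduction

Latent-variable graphical models, including hidden Markov models, latent trees and Boltzmann machines (Ackley et al., 1985), describe complicated distributions through simple local interactions. Inference in these models is efficient when the graph has small treewidth. Learning from independent samples behaves differently, because a chain with a few hidden states already encodes noisy parity (Mossel and Roch, 2006).

Interaction removes this obstacle. Kakade et al. (2023) asked whether every hidden Markov model can be learned efficiently from conditional samples, and Liu and Moitra (2025) showed that it can. Their theorem applies to a general graph after its vertices are arranged in a line. For treewidth $k$, such an arrangement has separators of size $O(k\log n)$, which gives running time $n^{O(k)}$.

Hardness results usually design the graph to suit the reduction, so they say little about a graph that has already been chosen. Chandrasekaran et al. (2008) posed the corresponding best-case question for inference and approached it through grid minors. We study it for learning: *on which graphs can Boltzmann machines be learned efficiently from conditional samples?*

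**Our contributions.** We show that treewidth answers this question.

*Learnability.* We give an algorithm with running time $2^{O(k)}\mathrm{poly}(n/\varepsilon)$. It needs no bound on the weights, no correlation decay and no nonsingularity condition. It applies more generally to distributions of low rank across the cuts of a balanced tree.

*Hardness.* Under a cryptographic assumption, every graph of treewidth $k$ requires time $2^{k/\mathrm{polylog}\,k}$. This holds even for a learner designed for that one graph, and it also covers learning from independent samples.

| | Obtainable from earlier work | This paper |
|---|---|---|
| Algorithm, constant $\varepsilon$ | $n^{O(k)}$ | $2^{O(k)}\mathrm{poly}(n)$ |
| Lower bound on every graph, under Assumption 6.1 | $2^{k^{1/6}/\mathrm{polylog}\,k}$ | $2^{k/\mathrm{polylog}\,k}$ |

## 2 Related work

**Algorithms:** Latent trees can be learned from samples when their variables are binary (Cryan et al., 2001) or their transitions are nonsingular (Mossel and Roch, 2006). Weighted tree automata can be learned from exact value and equivalence queries (Marušić and Worrell, 2015), but conditional samples give only approximate values.

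The closest work is Liu and Moitra (2025). We take four ideas from it: estimating conditionals lazily, using a few conditionals as a spanner in the sense of Awerbuch and Kleinberg (2008), sketching $\ell_1$ distances by sampling, and correcting the state by convex optimization. Their analysis follows a single state along a chain, using projections in relative entropy. Ours is a recursion on a tree, and its correction step accounts for the errors of all later recursive calls. Our queries may fix any set of variables, whereas theirs fix only prefixes.

**Hardness:** Kearns et al. (1994) used pseudorandom functions to show hardness of distribution learning. Bogdanov et al. (2008) and Bresler et al. (2018) treat Markov random fields with hidden variables on specially built graphs. Marx (2010) proves a nearly tight lower bound for constraint satisfaction on all graph classes, but needs unbounded alphabets. For binary variables, one can draw a circuit in a grid minor, following Chandrasekaran et al. (2008). The grids of side $\widetilde\Omega(k^{1/6})$ of Hajiaghayi (2026) then give the entry in the table. A clique of treewidth $k$ has no grid minor of side above $\sqrt{k+1}$, which limits that method.

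Our embedding adapts well-linked clustering (Chuzhoy, 2012), grouping (Chekuri et al., 2005), and the random splitting of a network into one copy per matching (Rao and Zhou, 2010). Planar crossing gadgets are classical (Lichtenstein, 1982).

## 3 Preliminaries and notation

We write $\|\cdot\|$ for the sum of the absolute values of the entries of a vector, matrix or function. The total variation distance between $P$ and $P'$ is $\frac12\|P-P'\|$. For a set $S$ of variables and a partial assignment $y$ outside $S$, the conditional law of $x_S$ is $P_S(\cdot\mid y)$. Other notation is local to each appendix.

An *energy* on a graph $G$ is a function on $\{0,1\}^{V(G)}$ of the form
$$E(x)=w_0+\sum_{v\in V(G)}w_vx_v+\sum_{uv\in E(G)}w_{uv}x_ux_v .$$

## 4 The conditional query model

A *Boltzmann machine* on $G$ consists of an energy $E$ and a set of visible vertices. It defines the marginal $P$, on the visible vertices, of the law proportional to $e^{-E(x)}$.

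The learner knows $G$ and the visible set, but not $E$. A *conditional query* assigns values to any subset of the visible vertices and receives an independent sample from $P$ conditioned on those values. The empty query returns an ordinary sample.

**Definition 4.1 (Learning).** A learner has accuracy $\varepsilon$ if, for every energy, with probability at least $0.9$ it outputs a circuit that samples from a law within total variation $\varepsilon$ of $P$. The output circuit has no access to the oracle.

## 5 Learnability of Boltzmann machines

**Theorem 5.1.** *There is a learner with accuracy $\varepsilon$ that runs in time $2^{O(k)}\mathrm{poly}(n/\varepsilon)$ on every graph with $n$ vertices and treewidth $k$, for every visible set. Its hypothesis can be both sampled and evaluated within the same time bound.*

*Proof overview:* We arrange the visible variables as the leaves of a tree of logarithmic height whose cuts have rank $r=2^{O(k)}$. At each node we learn a short list of conditional laws, and a tensor that expresses them through the lists of the two children.

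The lists can be arbitrarily ill-conditioned. A direct analysis of the composed tensors loses a factor $\mathrm{poly}(r)$ per level, which leads back to $n^{O(k)}$. We use a nonlinear evaluator that loses only a constant factor per level. Each recursive call first repairs its input, penalizing a seminorm that bounds the error of the remaining recursion. It then evaluates its left child on a random sample of contexts and passes the result to its right child. The proof is in Appendix B.

**Remark 5.1.** The same proof learns latent trees with binary observations and $r$-state hidden variables in time $\mathrm{poly}(r,n,1/\varepsilon)$, provided the visible law is positive. The transition matrices may be singular.

## 6 Hardness on graphs of large treewidth

The lower bound requires an arbitrary graph of large treewidth to carry out a large computation.

**Definition 6.1 (Simulation).** A *ground set* of $G$ is the zero set of a nonnegative energy on $G$. We say that $G$ *simulates* $F$ if there are a ground set $\mathcal Z$ and a map $\iota:V(F)\to V(G)$ such that:

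1. the map $x\mapsto(x_{\iota(a)})_a$ is a bijection from $\mathcal Z$ to $\{0,1\}^{V(F)}$;
2. for each edge $ab$ of $F$, some edge $uv$ of $G$ satisfies $(x_u,x_v)=(x_{\iota(a)},x_{\iota(b)})$ throughout $\mathcal Z$.

**Lemma 6.1 (Embedding).** *There is a constant $c_1$ such that every graph of sufficiently large treewidth $k$ simulates every graph with at most $k/\log^{c_1}k$ vertices and edges.*

*Proof overview:* We partition the graph into clusters with polylogarithmic boundaries. The clusters with the largest boundaries contain small grids and can act as switches. A random coloring then produces polylogarithmically many networks that overlap only in switches, each retaining most of the connectivity on a logarithmic scale. Routing matchings in these networks builds an expander. The proof is in Appendix C.

**Assumption 6.1.** There is a constant $c_0$ such that the following holds for all large $m$. Some circuit $F_m(\mathrm{key},x)$ of size $m\log^{c_0}m$, with $x\in\{0,1\}^m$ and one output bit, is pseudorandom: for a random key, no oracle circuit of size $2^{m/\log^{c_0}m}$ distinguishes it from a random function with advantage $1/20$.

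Candidates with stronger conjectured parameters are given by Miles and Viola (2015) and Boneh et al. (2018).

**Theorem 6.1.** *Under Assumption 6.1 there is a constant $c$ with the following property. Every graph of sufficiently large treewidth $k$ has a visible set for which any learner with accuracy $1/10$, given as a randomized oracle circuit, has size at least $2^{k/\log^ck}$.*

The proof is in Appendix D. Combining the two theorems gives the following characterization.

**Corollary 6.1.** *Under Assumption 6.1, Boltzmann machines on a family of graphs are learnable in quasi-polynomial time if and only if the treewidth is polylogarithmic in $n$. They are learnable in polynomial time if $k=O(\log n)$, and are not if $k\ge\log n\,(\log\log n)^{c+1}$ for infinitely many members.*

## 7 Limitations and future work

The lower bound rests on a cryptographic assumption, and its exponent $c$ is large and unoptimized. The hard instances use large weights and a visible set of our choosing. The algorithm needs to know the graph, and it returns an autoregressive model that need not be a Boltzmann machine. It remains open whether prefix queries suffice for the same running time, and whether the polylogarithmic gap between the two bounds can be closed.

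# Appendix

## A Background and definitions

### A.1 Results used

A vertex set $T$ is *well-linked* if any two disjoint subsets of $T$ of equal size $j$ are joined by $j$ vertex-disjoint paths. A *model* of a minor is its family of disjoint connected branch sets.

**Fact 1** (Korhonen, 2021; Bodlaender and Hagerup, 1998). A rooted binary tree decomposition of width $O(k)$ and depth $O(\log n)$ can be computed in time $2^{O(k)}\mathrm{poly}(n)$.

**Fact 2** (Chekuri and Chuzhoy, 2015). A graph of treewidth $k$ has a minor with maximum degree $3$, with $k^{O(1)}$ vertices and with treewidth at least $k/\mathrm{polylog}\,k$.

**Fact 3** (see Harvey and Wood, 2017). A graph of treewidth $k$ has a well-linked set of size $\Omega(k)$. For any nonnegative vertex weights, deleting some set of at most $k+1$ vertices leaves components of at most half the total weight.

**Fact 4** (Chuzhoy and Tan, 2021). For large $t$, treewidth at least $t^{10}$ forces a $t\times t$ grid minor.

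**Fact 5** (Marx et al., 2013, statement 2.1). Let $Z$ be a set of $z\ge1$ vertices, let $a\ge z$, and let $t>z(a+2z)$. Suppose a graph has a model of the $t\times t$ grid, and no separation of order less than $z$ has $Z$ on one side and a whole row on the other. Then it has a model of the $a\times a$ grid in which each of the first $z$ branch sets of the first column contains a vertex of $Z$.

**Fact 6** (Karger and Stein, 1996). If all cuts of a weighted $n$-vertex graph have weight at least $w>0$, then for each integer $j\ge1$ at most $n^{2j}$ cuts have weight at most $jw$.

**Fact 7** (Khandekar et al., 2009). For even $r$ there is a randomized strategy that, in each of $O(\log^2r)$ rounds, names a bisection of $r$ vertices and receives an arbitrary perfect matching across it. With positive probability the union of the matchings has edge expansion $\Omega(1)$.

**Fact 8** (Chuzhoy and Nimavat, 2019). There is a constant $C$ such that an $r$-vertex graph with maximum degree $d$ and edge expansion at least $\phi\in(0,1)$ contains as a minor every graph with at most $\frac{r}{C\log r}(\phi/d)^C$ vertices and edges.

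### A.2 Two elementary lemmas

**Lemma A.1.** *Let $|\cdot|$ be a norm on $\mathbb R^q$, and let $\sigma$ be a random seminorm with $\sigma(c)\le A|c|$. With probability $1-p$, the average of $\mathrm{poly}(q,A/\theta,\log(1/p))$ independent copies is within $\theta|c|$ of $\mathbb E\sigma(c)$ for all $c$.*

*Proof.* Apply Hoeffding's inequality with error $\theta/2$ on a $\theta/(4A)$-net of the unit sphere, of size at most $(1+8A/\theta)^q$. Both the average and the mean are $A$-Lipschitz. ∎

Suppose the columns of $B$ are $q$ distributions that we can sample and evaluate, and let $\nu$ be their average. Apply the lemma to $\sigma(c)=|(Bc)(x)|/\nu(x)$ with $x\sim\nu$, for which $\sigma(c)\le q\|c\|$. We obtain a sum of polynomially many absolute values of linear forms that is within $\theta\|c\|$ of $\|Bc\|$. We call it a *sketch* of accuracy $\theta$.

**Lemma A.2.** *A connected graph with maximum degree $\Delta$, vertex weights in $[0,h]$ and total weight at least $h$ can be partitioned into connected sets with weights in $[h,(\Delta+2)h]$.*

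*Proof.* In a rooted spanning tree, repeatedly remove a lowest subtree of weight at least $h$. Its weight is at most $(\Delta+1)h$. Merge the final remainder, of weight below $h$, into an adjacent piece. ∎

## B Proof of Theorem 5.1 (learning from conditional queries)

### B.1 Reduction to a low-rank tree

Take the decomposition of Fact 1 and assign each visible vertex to its topmost bag. Attach the vertices assigned to a bag as the leaves of a balanced binary tree. This gives a binary tree $\mathcal T$ of height $H=O(\log n)$ whose leaves are the visible variables.

Let $S_t$ be the set of leaves below a node $t$. Given the values of one bag, $x_{S_t}$ is independent of the other visible variables. Hence the matrix $P(x_{S_t},x_{\mathrm{rest}})$ has rank at most $r=2^{O(k)}$.

**Proposition B.1.** *Let $P$ be a positive law on at most $n$ bits, with rank at most $r$ across every $S_t$. In time $\mathrm{poly}(r,n,2^H,1/\varepsilon)$, using conditional queries, one can construct an evaluator $h$ such that $\|h-P\|\le\varepsilon/n$ with probability at least $1-1/(10n)$.*

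This implies Theorem 5.1. The marginal $P_i$ of the first $i$ visible variables satisfies the same hypothesis on the restricted tree. Learn an evaluator $h_i$ for each $i$, and replace its negative values by zero. Let $\widehat P(x_i\mid x_{<i})$ be proportional to $h_i(x_{<i},x_i)$, and uniform if both values vanish.

Nonzero nonnegative vectors satisfy
$$\|u\|\cdot\Big\|\frac{u}{\|u\|}-\frac{v}{\|v\|}\Big\|\le2\|u-v\|,$$
and the bound also holds for $v=0$ with any distribution in place of $v/\|v\|$. Replacing one conditional at a time gives $\|P-\widehat P\|\le2\sum_i\|P_i-h_i\|\le2\varepsilon$.

We now prove the proposition. For a small $\delta$ chosen at the end, let $q$ be the least positive integer with $2^q>(1+4q/\delta)^r$. Then $q=O(r\log(r/\delta))$. Put
$$M=(q/\delta)^2,\qquad \lambda=28q^3\delta,\qquad \theta=\frac{\lambda}{14Mq},\qquad \gamma=\frac{\theta}{9q\,16^H}.$$
The estimates in Sections B.2 and B.3 use polynomially many samples, enough for their total failure probability to be at most $1/(30n)$. We condition on their success.

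### B.2 Learning the local data

**Estimated conditionals.** For a partial assignment $y$ and a variable outside it, estimate the conditional law of that variable when it is first needed, and store the estimate. Keep all estimates strictly positive. By a union bound over at most $n3^n$ pairs, the whole implicit table has $\ell_1$ error at most $\gamma/n$ per entry.

The chain rule now defines laws $\widetilde P_S(\cdot\mid y)$ that we can sample and evaluate during training. They satisfy
$$\|\widetilde P_S(\cdot\mid y)-P_S(\cdot\mid y)\|\le\gamma\qquad\text{for all }S,y.$$

**Spanners.** A *context* of $t$ is an assignment to all variables outside $S_t$. From the root down, we build a matrix $B_t$ with columns $\widetilde P_{S_t}(\cdot\mid y_j)$ for selected contexts $y_j$. The root has the single column $\widetilde P$. Write
$$\rho_t(f)=\min_{\|c\|_\infty\le1}\|f-B_tc\|.$$

At any other node we draw contexts from the following laws:

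- the marginal of $P$ outside $S_t$;
- for each context $y_j$ selected at the parent, $y_j$ together with the sibling's variables drawn from $P(\cdot\mid y_j)$.

Start with no columns and draw a batch from every law. For each drawn $y$, estimate $\rho_t(\widetilde P_{S_t}(\cdot\mid y))$ within $\delta$, using a sketch and a linear program. If some estimate exceeds $2\delta$, add that one column and draw new batches. Otherwise stop.

The process stops with fewer than $q$ columns. Suppose it reached $q$. Each column had $\rho_t>\delta$ when it was added. By considering the last index at which two subsets differ, all $2^q$ subset sums are more than $\delta$ apart. The corresponding sums of true conditionals are then more than $\delta-q\gamma\ge\delta/2$ apart. They lie in a ball of radius $q$ in a space of dimension at most $r$. Comparing volumes gives $2^q\le(1+4q/\delta)^r$, a contradiction.

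With large enough batches, at termination each context law gives probability at most $\delta$ to $\rho_t(\widetilde P_{S_t}(\cdot\mid y))>3\delta$. Since $\rho_t\le1$ on distributions, each law satisfies
$$\mathbb E_y\,\rho_t\big(P_{S_t}(\cdot\mid y)\big)\le5\delta.\tag{1}$$

**Tensors.** Call the children of an internal node $1$ and $2$. View functions of $x_{S_t}=(x_1,x_2)$ as matrices.

**Lemma B.1.** *We can compute a linear map $T_t$ from vectors to matrices such that, for all $c$,*
$$\|B_tc-B_1T_t(c)B_2^\top\|\le\lambda\|c\|,\qquad\|T_t(c)\|\le M\|c\|.$$

*Proof.* It suffices to treat one column $F$ of $B_t$. By (1), there is a matrix $U$ with $\|U\|\le q$ and $\|F-B_1U\|\le6\delta$.

The subspace $\{(B_1c,\delta c)\}$ of $\ell_1$ has dimension at most $q$. By Auerbach's lemma and Hahn–Banach, it admits a linear projection of norm at most $q$. Write the image of $(f,0)$ as $(K_1f,\delta L_1f)$, where $K_1=B_1L_1$. Then
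$$\|K_1f\|+\delta\|L_1f\|\le q\|f\|,\qquad\|K_1B_1c-B_1c\|\le q\delta\|c\|.$$
The second bound follows by projecting $(B_1c,0)=(B_1c,\delta c)-(0,\delta c)$. Therefore
$$\|K_1F-F\|\le6(q+1)\delta+q^2\delta\le13q^2\delta.$$

The same holds for child $2$, so $\|K_1FK_2^\top-F\|\le26q^3\delta$. Thus $T=L_1FL_2^\top$ has $\|T\|\le M$ and $\|F-B_1TB_2^\top\|\le26q^3\delta$.

The function $F-B_1TB_2^\top$ is a combination of at most $q^2+1$ distributions that we can sample and evaluate. Minimizing a sufficiently accurate sketch of its norm over $\|T\|\le M$ loses at most $2\delta$. ∎

### B.3 Seminorms that bound the remaining error

For a function $f$ of $x_{S_t}$, define
$$\varphi_t(f)=\min_c\ \big(\|f-B_tc\|+\lambda\|c\|\big).$$
This is a seminorm bounded by $\|f\|$. At a leaf set $R_t=0$. At an internal node of height $h$, put $\omega_t=16^{h-1}$ and
$$Q_t(f)=4\sum_{x_2}R_1\big(f(\cdot,x_2)\big)+\sum_{x_1}R_2\big(f(x_1,\cdot)\big),\qquad R_t=Q_t+11\omega_t\varphi_t.$$

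Unrolling the recursion writes $Q_t$ and $R_t$ as nonnegative combinations of the seminorms
$$\Phi_s(f)=\sum_z\varphi_s\big(f(\cdot,z)\big)\le\|f\|.$$
Here $s$ ranges over the subtree of $t$, and $z$ over assignments to $S_t\setminus S_s$. By induction, the coefficients sum to at most $5\omega_t$ for $Q_t$ and $16\omega_t$ for $R_t$. Using (1) for the first context law, we get
$$Q_t(f)\le5\omega_t\|f\|,\qquad R_{\mathrm{root}}(P)\le16^H(5\delta+\lambda q).\tag{2}$$

**Lemma B.2.** *We can compute functions $\widetilde N_t$ and $\widetilde Q_t$, each the value of a polynomial-size linear minimization program, such that for all $b$,*
$$\big|\widetilde N_t(b)-\|B_tb\|\big|\le\theta\|b\|,\qquad\big|\widetilde Q_t(b)-Q_t(B_tb)\big|\le\theta\|b\|.$$

*Proof.* The first is a sketch. For the second, it suffices to approximate each $\Phi_s(B_tb)$ within $\theta16^{-H}\|b\|$. We make three approximations, each within a third of this error.

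First, replace column $j$ of $B_t$ by $\widetilde P(z\mid y_j)\,\widetilde P_{S_s}(\cdot\mid y_j,z)$. This changes the value by at most $3\gamma\|b\|$.

Second, let $\nu$ be the average of the laws $\widetilde P(z\mid y_j)$. The new value is the expectation over $z\sim\nu$ of
$$\varphi_s\Big(\sum_jb_j\frac{\widetilde P(z\mid y_j)}{\nu(z)}\,\widetilde P_{S_s}(\cdot\mid y_j,z)\Big).$$
This is a seminorm in $b$ bounded by $q\|b\|$. Lemma A.1 replaces the expectation by an average over polynomially many $z$.

Third, for each sampled $z$, sketch the $\ell_1$ distance in the definition of $\varphi_s$. It involves at most $2q$ distributions. Comparison with $c=0$ shows that the true and the sketched minimizers both have $\|c\|\le2q\|b\|/\lambda$. Inverse-polynomial sketch accuracy therefore suffices. ∎

### B.4 The evaluator

A call at $t$ receives $x_{S_t}$ and a list of at most $N$ vectors $c^a$, where $N$ is a polynomial fixed below. It returns numbers $o^a(x_{S_t})$ intended to approximate $(B_tc^a)(x_{S_t})$. A leaf returns these values exactly.

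Write $B_2(z)$ for row $z$ of $B_2$, and $\nu_2$ for the average of its columns. An internal node performs four steps.

1. **Repair.** For each $a$, let $b^a$ minimize
$$\widetilde N_t(b-c^a)+\widetilde Q_t(b)+9\omega_t\lambda\|b\|.$$
Put $\beta=\sum_a\|b^a\|$ and $\kappa=\theta M\beta$. If $\beta=0$, return zeros.

2. **Left call.** Draw $N$ independent pairs $(a_l,z_l)$ from $\pi(a,z)=\|b^a\|\nu_2(z)/\beta$. Call child $1$ on the vectors
$$d^l=\frac{T_t(b^{a_l})B_2(z_l)}{N\pi(a_l,z_l)},$$
and let $p^l(x_1)$ be its answers.

3. **Regression.** Let $\hat u$ minimize $\sum_l|u\cdot d^l-p^l(x_1)|+2\kappa\|u\|_\infty$ over $u$.

4. **Right call.** Call child $2$ on the vectors $T_t(b^a)^\top\hat u$ and return its answers.

The randomness of each node is drawn once during training, independently of all other nodes. We store the vectors $B_2(z_l)/\nu_2(z_l)$ and the uniform seeds that select the $a_l$. Evaluation is then deterministic, uses no oracle, and visits each node at most once.

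Define the seminorm
$$|u|_*=\sum_a\|B_2T_t(b^a)^\top u\|.$$
It is the expectation of $\sum_l|u\cdot d^l|$. Also $\|d^l\|\le Mq\beta/N$, because $\|B_2(z)\|_\infty\le q\nu_2(z)$. We call a call *accurate* if
$$|u|_*\le\sum_l|u\cdot d^l|+\kappa\|u\|_\infty\qquad\text{for all }u.\tag{3}$$

The inputs of a call are independent of its own randomness. Over all $x$, at most $2n2^n$ calls occur. By Lemma A.1, a polynomial $N$ makes all of them accurate with probability at least $1-1/(30n)$.

### B.5 Stability

**Lemma B.3.** *Fix the inputs $c^a$ of a call at $t$, and arbitrary functions $g^a$ of $x_{S_t}$. Let $\mathcal E$ be the event that this call and all its subcalls are accurate for every $x_{S_t}$. Then*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_a\|o^a-g^a\|\Big]\le\sum_a\Big(2\|B_tc^a-g^a\|+2\theta\|c^a\|+R_t(g^a)\Big).$$

The coefficient of the input error is $2$ at every height. This is what keeps the error of the left subtree from compounding inside the right subtree.

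*Proof.* We use induction on the height. The claim is immediate at a leaf.

*The repair step.* Fix $a$ and drop it from the notation. The objective in Step 1 differs by at most $\theta\|c\|+2\theta\|b\|$ from
$$\|B_t(b-c)\|+Q_t(B_tb)+9\omega_t\lambda\|b\|.$$
Compare the minimizer $b$ with a vector $b^*$ that attains $\varphi_t(g)$. Using $\theta\le\lambda$ and (2),
$$\begin{aligned}
\|B_t(b-c)\|+Q_t(B_tb)+7\omega_t\lambda\|b\|
&\le2\theta\|c\|+\|B_t(b^*-c)\|+Q_t(B_tb^*)+11\omega_t\lambda\|b^*\|\\
&\le2\theta\|c\|+\|B_tc-g\|+Q_t(g)+11\omega_t\varphi_t(g).
\end{aligned}$$
The last two terms sum to $R_t(g)$. Moreover, $\|B_tb-g\|\le\|B_t(b-c)\|+\|B_tc-g\|$. It therefore remains to show
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_a\|o^a-B_tb^a\|\Big]\le\sum_aQ_t(B_tb^a)+7\omega_t\lambda\beta.\tag{4}$$

This is trivial if $\beta=0$. Otherwise put $f^a=B_1T_t(b^a)B_2^\top$. Lemma B.1 gives $\sum_a\|f^a-B_tb^a\|\le\lambda\beta$.

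*The left call.* Let
$$e(x_1)=\sum_l|p^l(x_1)-B_1(x_1)\cdot d^l|,$$
and let $\mathcal E_1$ be the accuracy event of the left call. Apply the induction hypothesis with the targets $B_1d^l=f^{a_l}(\cdot,z_l)/(N\pi(a_l,z_l))$. Since $R_1$ is homogeneous, averaging over the sampled pairs gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E_1}\sum_{x_1}e(x_1)\Big]\le2q\kappa+\sum_{a,x_2}R_1\big(f^a(\cdot,x_2)\big).\tag{5}$$

*The regression.* Fix $x_1$ and put $u=B_1(x_1)$. Optimality of $\hat u$ and the triangle inequality give
$$\sum_l|(\hat u-u)\cdot d^l|+2\kappa\|\hat u\|_\infty\le2e(x_1)+2\kappa\|u\|_\infty.$$
When (3) holds, it follows that
$$|\hat u-u|_*+\kappa\|\hat u\|_\infty\le2e(x_1)+3\kappa\|u\|_\infty.\tag{6}$$

*The right call.* Its inputs are independent of the randomness in the right subtree. Apply the induction hypothesis with the targets $f^a(x_1,\cdot)=B_2T_t(b^a)^\top u$. The total distance from the inputs to these targets is $|\hat u-u|_*$. Also
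$$\theta\sum_a\|T_t(b^a)^\top\hat u\|\le\kappa\|\hat u\|_\infty.$$

Sum over $x_1$, using (5), (6) and $\sum_{x_1}\|B_1(x_1)\|_\infty\le q$. We obtain
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_a\|o^a-f^a\|\Big]\le14q\kappa+\sum_aQ_t(f^a)=\lambda\beta+\sum_aQ_t(f^a).$$
Replacing $f^a$ by $B_tb^a$ on both sides costs at most $(1+5\omega_t)\lambda\beta$. Since $2+5\omega_t\le7\omega_t$, this proves (4). ∎

**Proof of Proposition B.1.** Call the root on the single vector $c=(1)$, and let $h$ be its answer. Lemma B.3 with $g=P$, together with (2), gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|h-P\|\big]\le2\gamma+2\theta+16^H(5\delta+\lambda q)=O(16^Hq^4\delta).$$
Since $q=O(r\log(r/\delta))$, some $1/\delta=\mathrm{poly}(r,n,2^H,1/\varepsilon)$ makes this at most $\varepsilon/(60n^2)$. Markov's inequality and the two earlier failure bounds give the claimed guarantee.

We have described exact arithmetic. Each of the $O(n)$ steps of an evaluation enlarges the vectors passed on by at most a polynomial factor. Rounding the inputs of each call, and the seeds, to polynomially many bits therefore keeps all linear programs of polynomial size. It adds only exponentially small terms to the bounds above. ∎

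## C Proof of Lemma 6.1 (embedding into any graph of large treewidth)

The energy $(x_u-x_v)^2$ forces equality along an edge, and the energy $x_v$ fixes a vertex to zero. Hence a graph simulates each of its minors.

Suppose $G$ simulates $F$. Copy a nonnegative energy of $F$ onto the corresponding vertices and edges of $G$, and add a large multiple of the energy that defines $\mathcal Z$. This lifts every ground set of $F$ bijectively to a ground set of $G$. In particular, simulation is transitive.

### C.1 Clusters

Assume $k$ is large. By Facts 2 and 3 we may work in a connected minor $G_0$ of maximum degree $3$, with $n_0=k^{O(1)}$ vertices and a well-linked set $T$ of size $k/\mathrm{polylog}\,k$.

Let $\ell=\lceil\log_2(4n_0)\rceil$. Let $Q=\Theta(\ell^3)$ be $\ell$ times a bound on the number of rounds in Fact 7 for at most $n_0$ vertices. Set
$$\Lambda=\ell^{80},\quad\eta=\Lambda^{-8},\quad\alpha=\frac{\eta}{3\ell},\quad s=2Q^2,\quad g=\Lambda^9,\quad D=\Lambda^{30},\quad B=\Lambda^{36}.$$

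A *pin* of a vertex set $S$ is an edge leaving $S$ or a vertex of $T\cap S$. Each pin is located at its vertex in $S$, and $b(S)$ denotes the number of pins.

We call $S$ *linked* if every partition of $S$ into two sets, holding $p$ and $p'$ of its pins, cuts at least $\alpha\min(p,p')$ edges. Every component of $S$ has a pin, so linked sets are connected.

**Lemma C.1.** *Every set $S$ has a partition into linked sets, each with at most $b(S)$ pins, with at most $\eta b(S)$ edges between different sets.*

*Proof.* Split repeatedly along violating partitions. A split with $p\le p'$ cuts $e<\alpha p$ edges. It produces sets with $p+e$ and $p'+e$ pins, both at most $p+p'$. With $\tau=1+3\alpha$,
$$(p+e)^\tau+(p'+e)^\tau\le(p+p')^\tau.$$
Indeed, this holds at $p'=p$, and the right side grows at least as fast in $p'$. The final pin counts therefore sum to at most $b(S)^\tau\le2^\eta b(S)\le(1+\eta)b(S)$. Each cut edge adds two pins. ∎

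Partition $V(G_0)$ into *clusters*, each either connected with at most $D$ pins or linked with at most $B$ pins. Singletons qualify. Choose such a partition with the fewest edges between clusters.

Contract the clusters and delete loops to obtain a multigraph $G'$, with degrees $d(\cdot)\le B$. Since $|T|>2B$ and $T$ is well-linked, every cluster $C$ has $d(C)\ge b(C)/2$.

A cluster is a *connector* if $b\le D/2$, a *unit* if $D/2<b\le D$, and a *hub* if $b>D$. Units and hubs are *nodes*, and have degree above $D/4$. Hubs are linked. We use three properties.

**(P1)** A union $S$ of clusters with $b(S)\le B$ contains at most $\eta b(S)\le D/\Lambda^2$ edges of $G'$. Otherwise Lemma C.1 would improve the partition.

**(P2)** No two connectors are adjacent. Otherwise they could be merged.

**(P3)** If both sides of a cut of $G'$ have total degree at least $v$, the cut has at least $\min(B,v)/2$ edges. To see this, take the side $S$ with at most half of $T$. The cut has $e\ge b(S)/2$ edges. If $b(S)>B$ we are done. Otherwise (P1) bounds the total degree of $S$ by $e+2\eta b(S)\le2e$.

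Finally, use Lemma A.2 to partition each hub into connected *groups*, each holding between $g$ and $5g$ of the hub's pins.

### C.2 Hubs act as switches

**Lemma C.2.** *In a hub $C$, choose at most $Q$ disjoint nonempty vertex sets, called blocks, with at most $2Q$ vertices in total. Suppose each group contains either at most one chosen vertex, or exactly two that form a block. Then $C$ has a ground set on which every block is constant, with exactly one element for each assignment of bits to the blocks.*

*Proof.* **Small separators.** Let $W\subseteq C$ with $|W|\le s$. By linkedness, the components of $C-W$ that hold at most half of the pins of $C$ hold at most $3s/\alpha$ pins together. The set $W$ holds at most $4s$. So one component $M(W)$ holds all but $7s/\alpha<g$ pins, and it meets every group.

**A grid.** Partition $C$ into linked *parts* with at most $g$ pins each, minimizing the number of edges between parts. By Lemma C.1, a union of parts with at most $g$ pins contains at most $\eta g=\Lambda$ such edges.

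Let $w$ be the treewidth after contracting the parts. A balanced separator from Fact 3, together with linkedness, gives $D\le(w+1)g(1+1/\alpha)$. Hence $w\ge(4\Lambda)^{10}$. By Fact 4, $C$ has a grid model of side $4\Lambda$ whose branch sets are unions of parts.

We claim:

$(*)$ If $|W|\le s$, every connected union $Y$ of at least $2\Lambda$ parts that avoids $W$ lies in $M(W)$.

Otherwise $Y$ lies in another component $X$ of $C-W$, and $b(X)\le3s+3s/\alpha$. Let $X'\supseteq Y$ be the union of the parts that have more than half of their own pins in $X$. Because the parts are linked, at most $3s/\alpha$ of their pins lie in exactly one of $X$ and $X'$. Thus $b(X')\le b(X)+3s/\alpha\le g$. But $X'$ contains at least $2\Lambda-1>\Lambda$ edges between parts, a contradiction.

**Reaching the grid.** Choose a largest family $J$ of two-vertex blocks with the following properties. Each block of $J$ lies in one group and is joined by a path inside that group. Some set $W$ with $|W|\le2Q|J|$ has $M(W)$ disjoint from all these paths.

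Force equality along these paths, and delete them to obtain $C'$. Let $Z$ consist of the vertices of the other blocks. If $Z$ is empty, fix everything else to zero and stop. Otherwise $|J|<Q$.

By $(*)$, the rows and columns that avoid $W$ lie in $C'$. They give a grid model of side at least $3\Lambda$, still made of parts. We check the hypothesis of Fact 5 for this model.

Suppose a separation $(A,A')$ of $C'$ has $Z\subseteq A$, a row in $A'$, and a separator $W'=A\cap A'$ of size less than $|Z|$. Some column avoids $W'$ and hence lies in $A'\setminus A$. Since $|W\cup W'|\le2Q(|J|+1)\le s$, this column lies in $M(W\cup W')$. That component is contained in $M(W)\subseteq C'$ and avoids $W'$, so it lies in $A'\setminus A$.

Every group that meets $Z$ lies in $C'$ and meets $M(W\cup W')$. It therefore meets $W'$. As $|W'|<|Z|$, some group contains two vertices of $Z$ and only one vertex of $W'$. A path between these two vertices inside the group cannot enter $A'\setminus A$ and return. So it avoids $M(W\cup W')$, contrary to the choice of $J$.

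**Wiring.** Fact 5 now gives a grid of side $KQ$ rooted at $Z$, for any fixed constant $K$. Spread the roots to well-spaced rows. Run each row to a column reserved for its block, and join the rows of that block along the column.

At each crossing use the following gadget. Take a wheel with center $y$ and four rim vertices, and put a vertex $h_{uv}$ in the inner face at each rim edge $uv$, adjacent to $u$, $v$ and $y$. The energy
$$\sum_{uv}\big(x_u+x_v-x_y-2x_{h_{uv}}\big)^2$$
can be made zero exactly when opposite rim vertices agree, and then in exactly one way. The gadget is planar with the rim outside. It is therefore a minor of a grid square of constant size, with the rim vertices reaching the four sides.

Force equality along wires and inside the branch sets used, and fix all other vertices to zero. ∎

### C.3 Splitting the graph into many networks

The *resources* are the units, the connectors and the groups. They partition $V(G_0)$. Given a coloring of the resources by $0,\dots,Q$, let $G_i$ be the following subgraph of $G'$. Its vertices are all hubs, and the units and connectors of color $i$. Its edges are those with both ends in resources of color $i$.

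A *link* is a directed walk between nodes of one of two kinds:

- a single edge, with weight $1$;
- two edges, possibly equal, through a connector $X$, with weight $1/d(X)$.

Let $m(u,v)$ be the total weight of links from $u$ to $v$. It is symmetric, and $\sum_vm(u,v)=d(u)$ by (P2). The resources of a link are the at most three resources that contain an end of one of its edges.

**Lemma C.3.** *There are a coloring and sets $K_i$ of nodes of $G_i$ such that, for every $i$:*

*(a) each node $u\notin K_i$ has a link to $K_i$ whose resources all have color $i$, except possibly $u$ itself if it is a unit;*

*(b) if $K_i=K\sqcup K'$ and $W$ meets every $K$–$K'$ path of $G_i$, then some set of at most $B^{12}|W|$ clusters meets every $K$–$K'$ path of $G'$.*

*Proof.* Color independently and uniformly. We fix $i$ and show that the failure probability is $o(1/Q)$. Put $\xi=1/(2Q+2)$.

**Centers.** For a node $x$, let $p_x=\min(1,d(x)/(\Lambda D))$. Put each hub in $K_i$ with probability $p_x$. Put each unit of color $i$ in $K_i$ with probability $(Q+1)p_x$, which is valid because $p_x\le1/\Lambda$ for units. Members of $K_i$ are *centers*.

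Every node is a center independently with probability $p_x$. Given $K_i$, the colors remain independent. Central units have color $i$, and every other resource has color $i$ with probability at least $\xi$.

Let $w(x)=\mathbf 1[x\in K_i]/p_x\le4\Lambda$, and let $e(X,x)$ count the edges between $X$ and $x$. We claim that, except with probability $n_0e^{-\Omega(\Lambda)}$, all nodes $u$ and connectors $X$ satisfy
$$Z_u:=\sum_x\frac{m(u,x)w(x)}{d(u)}\in\Big[\frac12,2\Big],\qquad\sum_xe(X,x)w(x)\le D.\tag{7}$$

The two means are $1$ and $d(X)\le D/2$. Only terms with $d(x)<\Lambda D$ are random. In the second sum these terms are at most $4D/\Lambda$, by (P1). By Chernoff's bound, it remains to show that in the first sum they are at most $32/\Lambda$.

If $d(u)\ge\Lambda^2D$, this follows from $m(u,x)\le d(x)$. Otherwise, consider the connectors with $e(X,x)\ge\Lambda^{-4}d(X)$. Their total degree is at most $\Lambda^5D$, so their union with $u$ and $x$ has at most $B$ pins. By (P1), links inside this union contribute at most $D/\Lambda^2$ to $m(u,x)$. The other connectors contribute at most $\Lambda^{-4}d(u)\le D/\Lambda^2$. The term is thus at most $(2D/\Lambda^2)(4\Lambda)(4/D)=32/\Lambda$.

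From now on, fix $K_i$ satisfying (7). Define a probability law on the links $a$ from $u$ to centers by
$$\mu_u(a)=\frac{\mathrm{weight}(a)\,w(\text{end of }a)}{d(u)Z_u}.$$

**Proof of (a).** Here $d(u)<\Lambda D$. The $\mu_u$-mass of correctly colored links has mean at least $\xi^3$. It depends only on the colors of connectors and groups. Each of these carries mass at most $32/\Lambda$: use (P1) for a connector, and the bound of $5g$ pins for a group. The masses sum to at most $3$. McDiarmid's inequality bounds the failure probability by $\exp(-\xi^6\Lambda/48)$, which permits a union bound over $u$.

**Routes.** A *route* consists of a middle link $c$ from $u$ to $v$, a link $a$ from $u$ to a center, and a link $a'$ from $v$ to a center. We regard it as a walk between the two centers, with weight $\mathrm{weight}(c)\mu_u(a)\mu_v(a')$. This weight lies in $[B^{-5},1]$. A route has at most seven clusters and nine resources, and each cluster lies on at most $6B^6$ routes.

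Every resource other than a central unit carries route weight at most $5D$:

- a noncentral unit $u$ carries at most $2d(u)$;
- a connector $X$ carries at most $d(X)+4\sum_xe(X,x)w(x)$;
- a group carries at most $10g(1+16\Lambda)$.

**Every cut of the centers is heavy.** Let $K_i=K\sqcup K'$ with both sides nonempty, and let $V$ be the weight of routes from $K$ to $K'$. Write $f(u)$ for the $\mu_u$-probability of ending in $K$. Then
$$V=\frac12\sum_{u,v}m(u,v)\big[f(u)(1-f(v))+f(v)(1-f(u))\big].$$

By (7), each center $x$ satisfies
$$\sum_ud(u)\,\mu_u(\text{ending in }x)\ge \frac{d(x)}{2p_x}\ge\frac{\Lambda D}2.$$
Hence $\sum_ud(u)f(u)$ and $\sum_ud(u)(1-f(u))$ are both at least $\Lambda D/2$.

Let $S=\{u:f(u)\ge1/2\}$. The bracket in the formula for $V$ is always at least $\min(f(u),1-f(u))$. So if $S$ or its complement has total degree below $\Lambda D/4$, then $V\ge\Lambda D/8$.

Otherwise, place each connector on the side that receives most of its edges. The resulting cut of $G'$ has at most $2m(S,S^c)$ edges, and by (P3) at least $\Lambda D/8$. The bracket is at least $1/2$ across $S$, so $V\ge m(S,S^c)/2$. In all cases,
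$$V\ge\Lambda D/32.$$

**Cuts survive the coloring.** A route *survives* if all its resources have color $i$. The surviving weight from $K$ to $K'$ has mean at least $\xi^9V$. The squared influences of the resources sum to at most $5D\cdot9V$. By McDiarmid's inequality, the surviving weight is below $\xi^9V/2$ with probability at most $\exp(-\xi^{18}V/(90D))$.

For $V\ge j\Lambda D/32$, this probability is at most $e^{-10j\ell}$. The routes define a weighted graph on $K_i$, so by Fact 6 the total failure probability is at most
$$\sum_{j\ge1}2n_0^{2j+2}e^{-10j\ell}=o(1/Q).$$

**Proof of (b).** We may assume that both sides are nonempty. Every surviving route from $K$ to $K'$ meets $W$, so $\xi^9V/2\le6B^6|W|$. Mark all clusters on all routes between $K$ and $K'$, surviving or not. At most $7B^5V\le B^{12}|W|$ clusters are marked.

For each node $u$, fix a link to a center $\psi(u)$. If a link joins two unmarked nodes, their images under $\psi$ lie on the same side, since the three links form a route.

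An unmarked center $x$ also lies on the side of $\psi(x)$. Indeed, take any link into $x$ as both the first and the middle link of a route that ends at $\psi(x)$.

A path between centers decomposes into links. An unmarked path therefore cannot join $K$ to $K'$. ∎

### C.4 Building an expander

Choose greedily $T'\subseteq T$ whose clusters have pairwise distance above $10$ in $G'$, with $|T'|\ge|T|/B^{12}$. By (P2) and Lemma C.3(a), the cluster of each $t\in T'$ is within distance $3$ of a node $\sigma(t)\in K_0$.

For $i\ge1$, either $\sigma(t)\in K_i$ or Lemma C.3(a) gives a link from $\sigma(t)$ to $K_i$. Form $G_i^+$ by adding a leaf $\hat t$ to $G_i$ for each $t\in T'$:

- If $\sigma(t)$ is a hub, $\hat t$ is a new vertex adjacent to it.
- If $\sigma(t)$ is a unit, it has color $0$. Then $\hat t$ is this unit, attached by the first edge of its link.

The leaves are joined to centers of $K_i$ by disjoint short paths in $G_i^+$.

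**The leaves are hard to separate.** Suppose $W$ separates two sets of at least $j$ leaves in $G_i^+$. Discard the at most $|W|$ leaves whose short paths meet $W$. Let $K$ consist of the centers reachable, avoiding $W$, from the remaining leaves of the first set. The centers of the remaining leaves of the second set lie outside $K$.

Well-linkedness gives $j-|W|$ disjoint paths in $G_0$ between the corresponding vertices of $T'$. Extend them to walks in $G'$ between their centers. A cluster meets at most $B$ of the paths and at most one extension. Lemma C.3(b) yields $j-|W|\le(B+1)B^{12}|W|$, so
$$|W|\ge j/h,\qquad\text{where }h=B^{14}.\tag{8}$$

In particular, all leaves lie in one component. By Lemma A.2, split this component into connected pieces with between $h$ and $(B+3)h$ leaves. Choose greedily a set $R\subseteq T'$ of even size with at most one leaf in each piece, simultaneously for all $i\ge1$. Then
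$$|R|\ge\frac{|T'|}{Q(B+3)h}-1=\frac{k}{\mathrm{polylog}\,k}.$$

Any two disjoint $j$-subsets of $R$ are joined by at least $j/2$ disjoint paths in each $G_i^+$. Otherwise, by Menger's theorem, fewer than $j/2$ vertices separate them. These vertices miss more than $j/2$ of the pieces on each side. They then separate two sets of more than $hj/2$ leaves, contrary to (8).

**The matchings.** Run the strategy of Fact 7 on $R$. In each round use $\ell$ fresh colors. Each color matches at least half of the vertices still unmatched, so the round produces a perfect matching. For some run, the union of the matchings is a graph $X$ on $R$ of degree $O(\ell^2)$. After parallel edges are removed, its edge expansion is $\Omega(\ell^{-2})$.

Each edge $ab$ of $X$ corresponds to a path from $\sigma(a)$ to $\sigma(b)$ in $G'$. These paths are edge-disjoint. A unit or connector of positive color lies on at most one of them, and units of color $0$ occur only as endpoints. A hub lies on at most one path of each color, and paths of different colors enter it in different groups.

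**The ground set.** In each hub, make one block from the entry and exit vertices of each passing path. Make one further block from the ends of all paths that terminate there. Lemma C.2 applies to these blocks.

Force every used unit and connector to be constant. Force equality on all edges of each path except its last edge. Fix all unused clusters to zero.

The resulting ground set has exactly one element for each assignment of bits to $R$. The last edge of the path for $ab$ joins a copy of the bit of $a$ to a copy of the bit of $b$. Thus $G_0$ simulates $X$. By Fact 8, $X$ contains every graph of size $k/\mathrm{polylog}\,k$ as a minor. Transitivity completes the proof. ∎

## D Proof of Theorem 6.1 (hardness of learning)

Let $m=\lfloor k/\log^{c_0+c_1+1}k\rfloor$ and $f=F_m(\mathrm{key},\cdot)$. Let $P_f$ be the law of $(x,y)$, where $x\in\{0,1\}^m$ and the bits $r_1,r_2$ are uniform, and
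$$y=f(x)\oplus r_1r_2.$$

**The hard machines.** Write this sampler as a circuit over XOR, AND and constants. The energy $(a+b-u-2v)^2$ forces $u=a\oplus b$ and $v=ab$. Single-vertex terms fix the constants and the key. We obtain a graph of size $O(m\log^{c_0}m)$, independent of the key, with a ground set that has one element for each $(x,r_1,r_2)$.

By Lemma 6.1, this ground set lifts bijectively to $G$. Let the visible vertices be the copies of $x$ and $y$. They do not depend on the key. Multiplying the lifted energy by a large constant gives a Boltzmann machine whose visible law is within total variation $2^{-3m}$ of $P_f$. Every point has $P_f$-mass at least $2^{-m-2}$, so all conditional laws agree within $O(2^{-2m})$.

**Answering queries.** With oracle access to $f$, answer a conditional query as follows. Draw the unfixed bits of $x$, together with $r_1$ and $r_2$, and reject if the query prescribes a different $y$. Each trial succeeds with probability at least $1/4$. Stopping after $4m$ trials adds error at most $2^{-m}$.

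**The distinguisher.** Suppose a learner has size $S\le2^{m/\log^{c_0+1}m}$. Run it with these simulated answers, and draw $(x,y)$ from its hypothesis. Accept if $f$ has not yet been evaluated at $x$ and $y=f(x)$.

For a random function, the acceptance probability is at most $1/2$. For $f=F_m(\mathrm{key},\cdot)$, the total simulation error is $o(1)$. The at most $4mS$ points already evaluated have $P_f$-mass $o(1)$. The acceptance probability is therefore at least
$$0.9\Big(\frac34-\frac1{10}\Big)-o(1)>0.55.$$

The distinguisher has size $\mathrm{poly}(S,m)<2^{m/\log^{c_0}m}$, which contradicts Assumption 6.1. The theorem follows with $c=2c_0+c_1+3$. ∎
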